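# Selection consistency in high-dimensional Markov-switching VARs: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

*Abstract:* Theorem 1 of Maung (2021) states that, in a sparse Markov-switching vector autoregression, the SCAD estimator started from the Lasso converges at the oracle rate and recovers the true support. The theorem cannot be proved as printed: both conclusions fail in a Gaussian autoregression that meets all of its assumptions. We prove both conclusions after adding a condition that confines the Lasso penalty to a window, and we show that neither end of the window can be deleted. The proof rests on concavity and on the fact that a likelihood ratio has bounded mean. It uses no filter stability, ergodicity or third derivatives, and it drops the rate condition that forced the number of parameters below the sample size.

## 1. Model

This paper concerns the Markov-switching vector autoregression (MS-VAR)

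$$
y_t=\sum_{j=1}^{p}A_j(S_t)y_{t-j}+\sum_{j=1}^{q}B_j(S_t)x_{t-j}+\varepsilon_t . \tag{1}
$$

Here $y_t\in\mathbb R^d$, the process $x_t$ is exogenous, and $S_t$ is a hidden Markov chain with a fixed number $M$ of states. Given the states, the errors are independent and centered, with precision matrix $Q(S_t)$. All other dimensions may grow with the sample size $T$. There are $K$ parameters, of which $K^*$ are non-zero.

Maung (2021) estimates (1) in two stages. A Lasso fit supplies the weights for one step of the local linear approximation (Zou and Li, 2008) to the SCAD penalty (Fan and Li, 2001). The main result there, Theorem 1, asserts an error of order $\sqrt{K^*/T}$ and exact support recovery. We know of no other proof of that statement. Khalili and Stephens (2021) and Chavez-Martinez et al. (2023) study penalized regime-switching autoregressions under different conditions. Li et al. (2022) bound the error of an $\ell_1$-regularized approximate EM algorithm by mixing arguments.

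Maung's proof begins with bounds on three derivatives of the log-likelihood, which rely on the hidden Markov theory of Bickel et al. (1998). It then expands each penalized criterion, and finally controls the gradient at the oracle estimator through a four-term Taylor bound. Two steps fail.

* The cone constraint on the Lasso error is deduced from the score being $o_p(1)$. The score has to be small relative to the penalty.
* Corollary 1(4) of that paper makes third derivatives of the log-likelihood $O_p(\sqrt T)$ in fixed dimension. In a scalar Gaussian autoregression, the third derivative in the precision is $T/Q^3$.

Proposition 2 below turns each gap into a counterexample to the theorem itself. We therefore prove a corrected theorem with the same conclusions. Three observations replace the derivative bounds.

1. A bounded convex function has bounded slope in the interior of its domain. This traps the log-likelihood between two parabolas near the truth.
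2. A likelihood ratio has bounded mean. Together with the lower parabola, this gives exponential tails for the score, whatever the serial dependence.
3. The tangent plane at the oracle estimator lies above the lower parabola. This bounds the gradient at the oracle estimator without any expansion around it.

The closest general result is Theorem 1 of Fan et al. (2014). It reduces the problem to bounding the initial estimator and the gradient at the oracle estimator, and our last step repeats their argument. The other ingredients also have classical sources. The cone argument follows Bickel et al. (2009), and localization by concavity is as in Hjort and Pollard (1993). Observation 2 is a Chernoff bound by change of measure. Observation 3 is a coordinatewise form of a standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5). Our contribution is the combination that removes the hidden Markov analysis, together with the counterexamples.

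Section 2 defines the estimators, Section 3 states the conditions and results, and Section 4 concludes. The proofs are in the appendix.

## 2. Problem formulation

### 2.1. Notation and sparsity

Dependence on $T$ is mostly suppressed. The parameter $\phi$ ranges over an open set $\Theta\subset\mathbb R^K$, and its true value is $\phi^*$. Its coordinates form three groups.

* $\mathcal A$ indexes the non-zero coefficients and non-zero off-diagonal precision entries.
* $\mathcal N$ indexes the coefficients and off-diagonal precision entries that are zero.
* $\mathcal U$ indexes the diagonal precision entries and the $M(M-1)$ free transition probabilities. These are positive throughout $\Theta$ and are not penalized.

Put $\mathcal P=\mathcal A\cup\mathcal N$ and $S_0=\mathcal A\cup\mathcal U$. Then $K^*=|S_0|$ and $|\mathcal U|=O(d)$. We write $\|\cdot\|$ for the Euclidean norm, $u_J$ for the subvector indexed by $J$, and $\mathbf e_j$ for the $j$th unit vector. The abbreviation w.p.a.1 means "with probability approaching one", and $a_T\ll b_T$ means $a_T/b_T\to0$.

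### 2.2. The two estimators

Let $g_t(i;\phi)$ be the density of $y_t$ in state $i$ given its regressors. Conditionally on the exogenous variables and the presample, the likelihood is

$$
\mathcal L(\phi)=\sum_{i_1,\dots,i_T}p_{i_1}(\phi)\prod_{t=2}^Tp_{i_{t-1}\to i_t}(\phi)\prod_{t=1}^Tg_t(i_t;\phi). \tag{2}
$$

Set $\ell=T^{-1}\log\mathcal L$ and $H=-\nabla^2\ell$. Both estimators maximize a criterion of the form

$$
\ell(\phi)-\sum_{j\in\mathcal P}w_j|\phi_j| . \tag{3}
$$

For the Lasso estimator $\tilde\phi$, the weight $w_j$ is $\lambda^{Lasso}$ for a coefficient. It is $2\lambda^{gLasso}$ for an off-diagonal precision entry, since each such entry occurs twice. We denote the smallest weight by $\lambda_L$.

For the SCAD estimator $\hat\phi$, the corresponding weights are $p'_\lambda(|\tilde\phi_j|)$ and $2p'_{\lambda^*}(|\tilde\phi_j|)$, where

$$
p'_\lambda(x)=\min\{\lambda,\ (a\lambda-x)_+/(a-1)\},\qquad a>2 .
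$$

Its support is $\hat S=\{j:\hat\phi_j\ne0\}$.

## 3. Asymptotic theory

### 3.1. Regularity conditions

For a constant $C$, Maung's cone is

$$
\mathcal C=\{u:\|u_{\mathcal P}\|_1\le C\|u_{\mathcal A}\|_1\}.
$$

We need only the following parts of Maung's conditions, and we keep their labels. Constants do not depend on $T$.

**(A2)** The functions $g_t$, $p_i$ and $p_{i\to j}$ are positive and twice continuously differentiable on $\Theta$. We have $p_i(\phi^*)\ge\nu>0$, and the Hessians of $\log p_i$ and $\log p_{i\to j}$ are bounded in operator norm.

**(A3)** $E\sup_{\phi\in\Theta}|\partial_j^2\log g_t(i;\phi)|^2$ is bounded uniformly in $t,i,j$.

**(A5)** W.p.a.1, $\ell$ is concave on an open convex set $\tilde\Theta\subseteq\Theta$ containing $\tilde\phi$ and the ball $\{\phi^*+u:u\in\mathcal C,\ \|u\|\le r_T\}$.

**(A6)** W.p.a.1, $t\mapsto u^\top\nabla^2\ell(\phi^*+tu)u$ is concave on $[-r_T,r_T]$ for every unit vector $u\in\mathcal C$.

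**(A7)** W.p.a.1, $\rho_1\|u\|^2\le u^\top H(\phi^*)u\le\rho_2\|u\|^2$ for all $u\in\mathcal C$, where $\rho_1>0$.

**(A8)** The Lasso weights lie in $[\lambda_L,b\lambda_L]$ for a constant $b\ge1$. Also $\lambda^*\propto\lambda$ and $\sqrt{K^*}\lambda_L\ll\lambda\ll1$.

**(A9)** $\mathcal A$ is non-empty and $\min_{j\in\mathcal A}|\phi_j^*|\gg\lambda$.

To state the new condition, let $\kappa_T\ge1$ be any sequence such that

$$
\sup\{u^\top H(\phi^*+tu)u:\ u\in\mathcal C,\ \|u\|=1,\ |t|\le r_T\}=O_p(\kappa_T). \tag{4}
$$

Lemma 4 shows that $\kappa_T=\sqrt{K^*K}$ always qualifies. It also shows that $\kappa_T=1$ qualifies for Gaussian MS-VARs with bounded spectra.

**(A10)** $\displaystyle\sqrt{\frac{d+\log K}{T}}\ \ll\ \lambda_L\ \ll\ \frac{r_T}{\kappa_T\sqrt{K^*}}$.

**Remarks.** The printed conditions need some interpretation. We use the following conventions for both the theorem and the counterexamples.

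* The Hessian in (A7) is divided by $T$, all bounds are uniform, and statements about the random function $\ell$ hold w.p.a.1.
* The probabilities in (A2) stay away from zero, as in Maung's online appendix.
* The constant $C$ is large enough for the Lasso cone constraint, as Maung's proof requires. We take $C>1+b$.
* The set $\tilde\Theta$ is convex, and both estimators are maximizers over it. These are the maximizers that Maung's proof studies. Some localization is needed because the states can be relabeled.

The remaining parts of Maung's (A1)–(A9) are not used in our proof. They are:

* stationarity and ergodicity, with an irreducible aperiodic chain;
* the bound in (A3) for all derivatives of orders one to three;
* a condition on density ratios across states, which is trivial when $M=1$;
* three derivatives of $\ell$, and concavity of $\nabla^2\ell$ on some open neighborhood of $\phi^*$, of which (A6) keeps only the radial part;
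* a positive definite information matrix on $S_0$;
* the rates $K^*\ll T^{1/4}$ and $K\ll T\lambda^2$, the second of which forces $K\ll T$;
* the rate $\lambda_L\gg T^{-1/2}$, which the lower limit in (A10) replaces.

The upper limit in (A10) specifies the radius $r_T$, which Maung's conditions leave open. Maung's proof uses the radius $W\sqrt{K^*}\lambda_L$ with $W$ arbitrarily large. That is our upper limit when $\kappa_T$ is bounded. In particular, for bounded $K$, condition (A10) asks for nothing beyond what that proof uses.

### 3.2. Asymptotic results

We first bound the error of the Lasso.

**Proposition 1.** *Under (A2), (A3) and (A5)–(A10), w.p.a.1,*

$$
\|\tilde\phi-\phi^*\|<\frac{9b}{\rho_1}\sqrt{K^*}\lambda_L .
$$

By (A8) this error is $o(\lambda)$, so the SCAD weights separate $\mathcal A$ from $\mathcal N$. This leads to the main result.

**Theorem 1.** *Assume (A2), (A3) and (A5)–(A10). W.p.a.1, SCAD estimators exist, and they are exactly the maximizers of the unpenalized likelihood over $\{\phi\in\tilde\Theta:\phi_{\mathcal N}=0\}$. For any choice of $\hat\phi$ among them,*

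1. $\|\hat\phi-\phi^*\|=O_p(\sqrt{K^*/T})=o_p(1)$;
2. $P(\hat S=S_0)\to1$.

The next result shows that the theorem is false if either half of (A10) is deleted.

**Proposition 2.** *In each case below there is a sequence of models with $M=d=1$ that satisfies all of Maung's (A1)–(A9), for every fixed $C$, and for which*

$$
P(\hat S=S_0)\to0,\qquad \sqrt{T/K^*}\,\|\hat\phi-\phi^*\|\to_p\infty .
$$

1. *The model is a Gaussian autoregression with exogenous variables, the upper limit in (A10) holds, and $\lambda_L$ has exact order $\sqrt{\log K/T}$.*
2. *The model is a regression with smooth log-concave errors, and the lower limit in (A10) holds.*

By the first case, the lower limit has the right order when $d$ is bounded. It is known that too small a penalty inflates the prediction error of the Lasso (Bellec, 2018). That alone does not defeat the second stage, because Maung's condition $K\ll T\lambda^2$ tolerates errors of order $\sqrt{K/T}$. In our example, overfitting biases the autoregressive coefficient, as fixed effects do in Nickell (1981). An irrelevant regressor of small variance then offsets this bias with a large coefficient, and so escapes the SCAD penalty.

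## 4. Concluding remarks

Under Maung's concavity and eigenvalue conditions, estimation and selection consistency require no analysis of the hidden chain. They do require a restriction on the first-stage penalty, which is missing from the printed theorem.

We do not claim that (A10) is the weakest possible repair. In particular, we have not shown that the term $d$ or the factor $\kappa_T$ is necessary. The term $d$ can be removed by slightly enlarging the cone, as noted after the proof of Proposition 1. Asymptotic normality, which is the subject of Maung's Theorem 2, is not treated here, although Theorem 1 reduces it to the same question for the oracle estimator.

## Appendix A. Proofs for Section 3

The proof of Theorem 1 consists of Lemmas 1–3 and Sections A.1 and A.2. Define

$$
z=\nabla\ell(\phi^*),\qquad D(u)=\ell(\phi^*)+z^\top u-\ell(\phi^*+u),\qquad R=\frac{9b}{\rho_1}\sqrt{K^*}\lambda_L .
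$$

Conditions (A8) and (A10) give

$$
\sqrt{(K^*+\log K)/T}\ll R\ll\min\{\lambda,\ r_T/\kappa_T\}. \tag{5}
$$

Every vector supported on $S_0$ lies in $\mathcal C$. Every $u\in\mathcal C$ satisfies

$$
\|u\|_1\le C\|u_{S_0}\|_1\le C\sqrt{K^*}\|u\|. \tag{6}
$$

**Lemma 1.** *There are events $E_T$ with $P(E_T)\to1$ on which the statements in (A5)–(A7) hold, the points involved below lie in $\tilde\Theta$, and*

$$
\tfrac14\rho_1\|u\|^2\le D(u)\le\rho_2\|u\|^2\qquad(u\in\mathcal C,\ \|u\|\le R), \tag{7}
$$

$$
D(t\mathbf e_j)\le2\rho_2t^2\qquad(1\le j\le K,\ |t|\le R/2). \tag{8}
$$

*Proof.* For a unit vector $u\in\mathcal C$, let $h(t)=u^\top H(\phi^*+tu)u$. On $[-r_T,r_T]$ this function is non-negative by (A5) and convex by (A6). For $0<t\le R$, convexity gives

$$
\frac{h(0)-h(-r_T)}{r_T}\le\frac{h(t)-h(0)}{t}\le\frac{h(r_T)-h(0)}{r_T}.
$$

By (4) and (5), $|h(t)-h(0)|=O_p(\kappa_TR/r_T)=o_p(1)$ uniformly in $u$ and $t$. Hence (A7) gives $\rho_1/2\le h\le2\rho_2$ on $[0,R]$ for all $u$, w.p.a.1. Integrating twice proves (7).

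For $j\in S_0$, (8) follows from (7). For $j\in\mathcal N$, choose $i\in\mathcal A$. Then $t\mathbf e_j$ is the midpoint of the vectors $t(\mathbf e_j\pm\mathbf e_i)$, which lie in $\mathcal C$ because $C>2$. Convexity of $\tilde\Theta$ and of $D$ gives (8). ∎

**Lemma 2.** *We have $\|z\|_\infty=O_p(\sqrt{\log K/T})$. For non-random index sets $J$, we have $\|z_J\|=O_p(\sqrt{|J|/T})$.*

*Proof.* The true conditional density of the sample is (2) at $\phi^*$, with $p_{i_1}$ replaced by the conditional law of $S_1$. It is therefore at most $\mathcal L(\phi^*)/\nu$. Since $\mathcal L(\phi)$ integrates to one,

$$
E[\mathcal L(\phi)/\mathcal L(\phi^*)]\le1/\nu\qquad(\phi\in\Theta).
$$

The definition of $D$ says that $e^{Ttz_j}=e^{TD(t\mathbf e_j)}\mathcal L(\phi^*+t\mathbf e_j)/\mathcal L(\phi^*)$. So (8) yields

$$
E[e^{Ttz_j}1_{E_T}]\le\nu^{-1}e^{2\rho_2Tt^2}\qquad(|t|\le R/2).
$$

Take $t=\pm\sqrt{\log K/T}$, which (5) permits. Markov's inequality and a union bound give

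$$
P\big(\|z\|_\infty>x\sqrt{\log K/T},\ E_T\big)\le2\nu^{-1}K^{1+2\rho_2-x}.
$$

As $K\ge2$, this proves the first claim. Next take $t=\pm T^{-1/2}$ and use $x^2\le e^x+e^{-x}$. This gives $E[Tz_j^21_{E_T}]\le2e^{2\rho_2}/\nu$, and summing over $J$ proves the second claim. ∎

**Lemma 3.** *Let $J$ be $\mathcal U$ or $S_0$. W.p.a.1, $\ell$ attains its maximum over $\{\phi\in\tilde\Theta:\phi_j=\phi_j^*\text{ for }j\notin J\}$. Every maximizer $\phi^J$ satisfies $\nabla_J\ell(\phi^J)=0$ and, uniformly over maximizers,*

$$
\|\phi^J-\phi^*\|=O_p\big(\sqrt{|J|/T}\big),\qquad\|\nabla\ell(\phi^J)\|_\infty=O_p\big(\sqrt{(|J|+\log K)/T}\big).
$$

*Proof.* Work on $E_T$. For $u$ supported on $J$ with $\|u\|\le R$, (7) gives

$$
\ell(\phi^*+u)-\ell(\phi^*)\le\|z_J\|\|u\|-\tfrac14\rho_1\|u\|^2\le\|z_J\|^2/\rho_1 . \tag{9}
$$

The middle term is negative once $\|u\|>4\|z_J\|/\rho_1$, and this threshold is $o_p(R)$ by Lemma 2 and (5). So w.p.a.1 the left side is negative for $\|u\|=R$, and by concavity for all longer $u$. The maximum is therefore attained, and every maximizer is within $4\|z_J\|/\rho_1$ of $\phi^*$. Since $\tilde\Theta$ is open, $\nabla_J\ell(\phi^J)=0$.

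Now fix $j$ and $|t|\le R/2$. Bound $\ell(\phi^*+t\mathbf e_j)$ from below by (8), and from above by the tangent plane at $\phi^J$:

$$
\ell(\phi^*)+tz_j-2\rho_2t^2\le\ell(\phi^*+t\mathbf e_j)\le\ell(\phi^J)+t\,\partial_j\ell(\phi^J).
$$

Here we used $\nabla\ell(\phi^J)^\top(\phi^*-\phi^J)=0$. Both signs of $t$ are allowed, so (9) gives

$$
|\partial_j\ell(\phi^J)-z_j|\le2\rho_2|t|+\frac{\|z_J\|^2}{\rho_1|t|}.
$$

The right side does not depend on $j$. Take $|t|=\sqrt{|J|/T}$ and apply Lemma 2. ∎

### A.1. Proof of Proposition 1

Let $\Delta=\tilde\phi-\phi^*$. Moving from $\phi^*$ to $\phi^*+u$ lowers the Lasso penalty by at most $\lambda_L(b\|u_{\mathcal A}\|_1-\|u_{\mathcal N}\|_1)$.

Compare $\tilde\phi$ with $\phi^{\mathcal U}$, whose penalized coordinates are those of $\phi^*$. By Lemma 3 and (A10), $\delta:=\|\nabla\ell(\phi^{\mathcal U})\|_\infty/\lambda_L=o_p(1)$. Optimality of $\tilde\phi$ and the tangent plane at $\phi^{\mathcal U}$ give

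$$
0\le\delta\|\Delta_{\mathcal P}\|_1+b\|\Delta_{\mathcal A}\|_1-\|\Delta_{\mathcal N}\|_1=(1+b)\|\Delta_{\mathcal A}\|_1-(1-\delta)\|\Delta_{\mathcal P}\|_1 .
$$

Since $C>1+b$, we have $\Delta\in\mathcal C$ w.p.a.1.

Suppose $\|\Delta\|\ge R$, and put $u=R\Delta/\|\Delta\|$. The Lasso criterion is concave, so it is at least as large at $\phi^*+u$ as at $\phi^*$. By (6), (7) and Lemma 2, w.p.a.1 this implies

$$
\tfrac14\rho_1R^2\le z^\top u+b\lambda_L\|u_{\mathcal A}\|_1\le(C\|z\|_\infty+b\lambda_L)\sqrt{K^*}R\le2b\lambda_L\sqrt{K^*}R=\tfrac29\rho_1R^2,
$$

which is impossible. ∎

Suppose the conditions hold on the larger cone $\{\|u\|_1\le C\|u_{S_0}\|_1\}$. One can then compare $\tilde\phi$ with $\phi^*$ itself, with $\delta=\|z\|_\infty/\lambda_L$, and the term $d$ in (A10) is not needed.

### A.2. Proof of Theorem 1

Let $\underline\lambda=\min\{\lambda,\lambda^*\}$. By Proposition 1, (5) and (A9), w.p.a.1 the SCAD weights vanish on $\mathcal A$ and are at least $\underline\lambda$ on $\mathcal N$. The SCAD criterion then equals $\ell(\phi)$ whenever $\phi_{\mathcal N}=0$.

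Let $\phi^o=\phi^{S_0}$. By the tangent plane at $\phi^o$, the criterion at any $\phi\in\tilde\Theta$ is at most

$$
\ell(\phi^o)-\big(\underline\lambda-\|\nabla\ell(\phi^o)\|_\infty\big)\|\phi_{\mathcal N}\|_1 .
$$

By Lemma 3 and (5), the bracket is positive w.p.a.1. Hence the SCAD estimators are exactly the maximizers of $\ell$ subject to $\phi_{\mathcal N}=0$.

Part (1) now follows from Lemma 3 and (5). The error is $o_p(\lambda)$, so (A9) shows that w.p.a.1 no coordinate in $\mathcal A$ is estimated as zero. The coordinates in $\mathcal U$ are positive, and part (2) follows. ∎

### A.3. Admissible values of $\kappa_T$

**Lemma 4.** *Assume (A2), (A3) and (A5).*

1. *The bound (4) holds with $\kappa_T=\sqrt{K^*K}$.*
2. *Let the errors be Gaussian, and let $X_t$ stack the regressors in (1). Suppose that $Q(i)$, $Q(i)^{-1}$ and the stacked coefficient matrices have bounded operator norms on the ball in (A5). Suppose also that the sample second moment matrix of $(y_t,X_t)$ has operator norm $O_p(1)$. Then (4) holds with $\kappa_T=1$.*

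*Proof.* Write (2) as $\sum_\sigma e^{F_\sigma}$, a sum over state paths. Differentiating twice shows that $\nabla^2\log\mathcal L$ is the mean of $\nabla^2F_\sigma$ plus the covariance of $\nabla F_\sigma$, under weights proportional to $e^{F_\sigma}$. This is the identity of Louis (1982). Dropping the covariance gives

$$
u^\top Hu\le T^{-1}\max_\sigma\big(-u^\top\nabla^2F_\sigma\,u\big). \tag{10}
$$

(1) By (10) and (A2), for a constant $c$,

$$
H_{jj}\le G_j:=c+T^{-1}\sum_{t,i}\sup_\Theta|\partial_j^2\log g_t(i;\phi)| .
$$

By (A3), $E\|G\|^2=O(K)$. On $\tilde\Theta$ the matrix $H$ is positive semidefinite, so $|H_{jk}|\le\sqrt{G_jG_k}$. For a unit vector $u\in\mathcal C$, Cauchy–Schwarz and (6) give

$$
u^\top Hu\le\Big(\sum_j|u_j|\sqrt{G_j}\Big)^2\le\|u\|_1\|G\|=O_p(\sqrt{K^*K}).
$$

(2) Let the direction $u$ change the coefficients of state $i$ by $U$ and its precision $Q$ by $V$. With $e_t$ the residual in that state, minus the second derivative of $\log g_t$ is

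$$
\tfrac12\operatorname{tr}\big[(Q^{-1}V)^2\big]+(UX_t)^\top Q\,UX_t-2(UX_t)^\top Ve_t\le c\big(\|V\|_F^2+\|UX_t\|^2+\|Ve_t\|^2\big).
$$

Summed over $i$ and averaged over $t$, the right side is $O_p(1)\|u\|^2$ uniformly. Now apply (10) and (A2). ∎

### A.4. Proof of Proposition 2

**Proof of (1).** Let $T$ run through the multiples of 4, and set

$$
m=\lfloor T^{0.9}\rfloor,\qquad\eta=T^{-0.2},\qquad\lambda_L=\tfrac1{20}\sqrt{\log T/T},\qquad\lambda=T^{-0.04}.
$$

Draw a phase $t_0$ uniformly from $\{1,\dots,T\}$, independently of the errors. Put $f_{jt}=\sqrt2\cos(2\pi j(t+t_0)/T)$ and $v_t=f_{T/4,t}$. The model is

$$
y_t=\alpha y_{t-1}+\beta_1v_t+\beta_2\eta v_{t-1}+\sum_{j=1}^mc_jf_{jt}+\varepsilon_t,\qquad\varepsilon_t\sim N(0,1/Q).
$$

The true values are $\beta_1=Q=1$, with all other parameters zero. Thus $K^*=2$ and $K=m+4$, and all of Maung's rate and signal conditions hold. Let $\Theta=\tilde\Theta$ be the open convex set defined by

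$$
|\alpha|<0.1,\qquad|Q-1|<0.1,\qquad\max_t\Big|(\beta_1-1)v_t+\beta_2\eta v_{t-1}+\sum_jc_jf_{jt}\Big|<0.1 .
$$

It contains an $\ell_1$ ball of fixed radius around $\phi^*$. By (6) we may take $r_T$ constant. Since $\sqrt K\lambda_L\to0$, the upper limit in (A10) holds.

For series indexed by $1\le t\le T$, write $\langle u,w\rangle=T^{-1}\sum_tu_tw_t$ and $|u|_T^2=\langle u,u\rangle$. A superscript minus denotes the lagged series, so $y^-=v^-+\varepsilon^-$. For large $T$, the series $v,v^-,f_1,\dots,f_m$ are orthonormal. The Gaussian calculations below are conditional on $t_0$.

Let $\Pi_0$ project onto the exogenous regressors and $\Pi$ onto all regressors, and put $n=\varepsilon^--\Pi_0\varepsilon^-$. Both $|\Pi_0\varepsilon|_T^2$ and $|\Pi_0\varepsilon^-|_T^2$ are $O_p(T^{-0.1})$, and $\langle\varepsilon,\varepsilon^-\rangle=O_p(T^{-1/2})$. Therefore

$$
|n|_T\to_p1,\qquad|y^-|_T\to_p\sqrt2,\qquad|\Pi\varepsilon|_T^2=|\Pi_0\varepsilon|_T^2+\frac{\langle\varepsilon,n\rangle^2}{|n|_T^2}=O_p(T^{-0.1}). \tag{11}
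$$

*Step 1: the conditions on the model.* The exogenous process is a uniformly shifted periodic sequence, the errors are i.i.d., and $|\alpha|<1$. So the process is stationary and ergodic. On $\Theta$, all derivatives of $\log g_t$ of orders one to three are bounded by a constant times $1+\varepsilon_t^2+y_{t-1}^2$, which gives the moment conditions. The information per observation for $(\beta_1,Q)$ is $\operatorname{diag}(1,1/2)$.

Up to a constant, $\ell=\frac12\log Q-\frac12Q|e|_T^2$, where $e$ is the residual series. If a direction $u$ changes the fitted values by $w$ and $Q$ by $\omega$, then

$$
u^\top Hu=\frac{\omega^2}{2Q^2}+Q|w|_T^2-2\omega\langle\Pi e,w\rangle .
$$

This is convex in $\phi$, so $\nabla^2\ell$ is concave everywhere. By (11), w.p.a.1 we have $|\Pi e|_T\le|\Pi\varepsilon|_T+0.1|y^-|_T+0.1\le1/4$ throughout $\Theta$. Then

$$
\tfrac17(\omega^2+|w|_T^2)\le u^\top Hu\le2(\omega^2+|w|_T^2).
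$$

The regressors are almost surely linearly independent, so $\ell$ is strictly concave on $\Theta$.

For $u\in\mathcal C$ we have $\|u_{\mathcal P}\|_1\le C|u_{\beta_1}|$ and $\langle w,v\rangle=u_{\beta_1}+u_\alpha\langle\varepsilon^-,v\rangle$. Hence $|u_{\beta_1}|/2\le|w|_T\le2C|u_{\beta_1}|$ for all such $u$, w.p.a.1. This proves (A7). It remains to check that $\tilde\phi\in\Theta$.

*Step 2: the Lasso lies in $\Theta$.* Maximize the Lasso criterion over all coefficients and all $Q>0$. A maximizer exists because $y$ is almost surely outside the span of the regressors. Let $e$ be its residual. Then $\tilde Q=|e|_T^{-2}$, and comparison with the true coefficients at this value of $Q$ gives

$$
|e|_T^2\le|\varepsilon|_T^2+2\lambda_L|e|_T^2 .
$$

Since $e-\Pi e=\varepsilon-\Pi\varepsilon$, it follows that $\tilde Q\to_p1$ and $|\Pi e|_T^2=O_p(T^{-0.1})$. Thus $|\varepsilon-e|_T=O_p(T^{-0.05})$. Taking the component along $n$, and then using orthonormality, shows that

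$$
\tilde\alpha,\quad\tilde\beta_1-1,\quad\eta\tilde\beta_2,\quad\|\tilde c\|\quad\text{are all }O_p(T^{-0.05}). \tag{12}
$$

Put $\xi_j=\langle\varepsilon,f_j\rangle$, $\zeta_j=\langle\varepsilon^-,f_j\rangle$ and $\operatorname{soft}(x,\mu)=\operatorname{sign}(x)(|x|-\mu)_+$. The first-order conditions give

$$
\tilde c_j=\operatorname{soft}(\xi_j-\tilde\alpha\zeta_j,\ \lambda_L/\tilde Q). \tag{13}
$$

For fixed $(\alpha,\mu)\in[-1,1]\times[0,1]$, consider $Z_t(\alpha,\mu)=\sum_jf_{jt}\operatorname{soft}(\xi_j-\alpha\zeta_j,\mu)$. This is an odd function of $(\varepsilon_0,\dots,\varepsilon_T)$, with Lipschitz constant at most $\sqrt{8m/T}$.

An $L$-Lipschitz function of a standard normal vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2L^2)}$ (Boucheron et al., 2013, Theorem 5.6). So $P(|Z_t|>x)\le2\exp(-x^2T^{0.1}/16)$. Take a union bound over $t$ and over a grid of mesh $T^{-2}$ in $(\alpha,\mu)$. Rounding to the grid changes $Z_t$ by at most $\sqrt2\,m(1+\max_j|\zeta_j|)T^{-2}$. Hence $\sup_{t,\alpha,\mu}|Z_t|=o_p(1)$. With (12) and (13), this gives $\tilde\phi\in\Theta$ w.p.a.1.

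*Step 3: $\tilde\beta_2$ is large.* We have $|f_{j,t+1}-f_{jt}|=O(m/T)$ for $j\le m$. So each $\xi_j-\zeta_j$ is centered normal with variance $O(m^2/T^3+T^{-2})=O(T^{-1.2})$, and $\max_j|\xi_j-\zeta_j|=o_p(\lambda_L)$.

By (12) and (13), w.p.a.1 every product $\tilde c_j\zeta_j$ is therefore non-negative. It is at least $\lambda_L^2\ge1/T$ whenever $|\zeta_j|\ge2\lambda_L$. The $\zeta_j$ are i.i.d. $N(0,1/T)$, so the number of such $j$ is binomial with mean $T^{0.9-1/200+o(1)}$. Consequently

$$
\sum_j\tilde c_j\zeta_j\ge T^{-0.11}\quad\text{w.p.a.1}. \tag{14}
$$

The first-order conditions for $\beta_2$ and $\alpha$ bound $\eta|\langle e,v^-\rangle|$ and $|\langle e,v^-+\varepsilon^-\rangle|$ by $\lambda_L/\tilde Q$. So both $\langle e,v^-\rangle$ and $\langle e,\varepsilon^-\rangle$ are $O_p(T^{-1/4})$. On the other hand, expanding $e$ and using (12) gives

$$
\langle e,v^-\rangle=-\tilde\alpha-\eta\tilde\beta_2+O_p(T^{-1/2}),
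$$

$$
\langle e,\varepsilon^-\rangle=-\tilde\alpha|\varepsilon^-|_T^2-\sum_j\tilde c_j\zeta_j+O_p(T^{-1/2}).
$$

Eliminating $\tilde\alpha$ and using (14), we get $\tilde\beta_2\ge T^{0.09}/2$ w.p.a.1.

*Step 4: SCAD fails.* By Step 3 and (12), w.p.a.1 the SCAD weights are zero on $\beta_1$ and $\beta_2$, and equal to $\lambda$ on $\alpha$ and every $c_j$. Consider the least squares fit on $v$ and $\eta v^-$:

$$
\alpha=0,\qquad c=0,\qquad\beta_1=1+\langle\varepsilon,v\rangle,\qquad\beta_2=\langle\varepsilon,v^-\rangle/\eta,
$$

with $Q$ the inverse residual variance. This point lies in $\Theta$ w.p.a.1. There the derivatives of $\ell$ in $\beta_1,\beta_2,Q$ vanish, and the others are uniformly $O_p(\sqrt{\log T/T})=o_p(\lambda)$. By strict concavity, the point is $\hat\phi$ w.p.a.1. Its $\beta_2$ coordinate is $N(0,T^{-0.6})$, whereas $\beta_2^*=0$. Both claims follow.

**Proof of (2).** We take $y_t=\beta^\top x_{t-1}+\varepsilon_t$, with $s$ regressors and no lags of $y$. Rare outliers will supply almost all the curvature in one direction, and that curvature will disappear close to the truth. Constants $c,c_0>0$ do not depend on $s$, which is large.

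*Step 1: the errors.* Let $\chi$ be a smooth even function with values in $[0,1]$ and compact support, equal to one on $[-1,1]$. Let $\delta=1/100$, and define an even convex function $\psi$ by

$$
\psi(0)=0,\qquad\psi''(e)=(1+12\delta e^2)\chi(e/B).
$$

The error density is proportional to $\sqrt\tau\exp\{-\psi(\sqrt\tau e)\}$, with true value $\tau=1$. The precision is a fixed multiple of $\tau$, so we may use $\tau$ as the coordinate. Put

$$
F(\mu,\tau)=E\psi(\sqrt\tau(\varepsilon-\mu))-\tfrac12\log\tau .
$$

If $\chi$ is replaced by 1, then $\psi(e)=e^2/2+\delta e^4$ and $\sigma^2:=E\varepsilon^2\le E\varepsilon\psi'(\varepsilon)=1$. In that case $\nabla^4F(0,1)[u,u,v,v]$ equals

$$
24\delta u_1^2v_1^2+24\delta\sigma^2(u_1^2v_2^2+u_2^2v_1^2+4u_1v_1u_2v_2)+3u_2^2v_2^2 .
$$

This is a positive definite form in the four products $u_iv_j$. By dominated convergence, we can fix $B$ so large that

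$$
\nabla^4F(0,1)[u,u,v,v]\ge c_0\|u\|^2\|v\|^2 . \tag{15}
$$

The function $F$ is even in $\mu$, $\psi'$ is bounded, and $\psi''$ has compact support. So for $|\tau-1|\le1/2$,

$$
|F_\mu|\le c\min\{1,|\mu|\},\qquad F_{\mu\mu}\ge0,\qquad|F_{\mu\tau}|\le c,\qquad|F_{\tau\tau}|\le c(1+|\mu|). \tag{16}
$$

Also $\nabla F(0,1)=0$, and $\nabla^2F(0,1)$ is the positive definite information matrix of a location-scale family. Decreasing $c_0$ if necessary, fix $\delta_0\in(0,1/2)$ such that $\nabla^2F\succeq c_0I$ for $|\mu|\le3\delta_0$ and $|\tau-1|\le\delta_0$.

*Step 2: the design.* Let $\iota=s^{-1/2}(1,\dots,1)^\top$. The $x_t$ are i.i.d. and independent of the errors. With probability $s^{-3/2}$, $x$ is the outlier $s^{3/4}\iota$. Otherwise it is a regular draw

$$
x=\xi-(1-s^{-1/2})(\iota^\top\xi)\iota,\qquad\xi\text{ uniform on }[-1,1]^s .
$$

A regular draw has $\|x\|_\infty\le2$, $|\iota^\top x|\le1$, and second moment matrix $\frac13(I-(1-1/s)\iota\iota^\top)$. Overall, $Exx^\top$ has eigenvalues in $[1/4,2]$, and $Ex_j^6$ is bounded. Set

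$$
\beta^*=s^{-0.1}\iota,\qquad\lambda_L=s^{-1.2},\qquad\lambda=s^{-0.65},
$$

$$
\Theta=\tilde\Theta=\{(\beta^*+t\iota+w,\tau):\ |t|,\ \|w\|_1,\ |\tau-1|<\delta_0\}.
$$

Then $\sqrt{K^*}\lambda_L\ll\lambda\ll\min_j\beta_j^*$ as $s\to\infty$. For large $s$, the set $\Theta$ contains $(0,1)$. For each fixed $W$, it also contains the ball of radius $W\sqrt{K^*}\lambda_L$ around $\phi^*$.

On $\Theta$, the shift $\mu=(\beta-\beta^*)^\top x$ is at most $3\delta_0$ in size for a regular draw, and at most $s^{3/4}$ for an outlier. Thus $E\sup_\Theta\mu^2$ is bounded. Derivatives of $\log g_t$ in $\tau$ alone are $O(1+|\varepsilon|+|\mu|)$. The other derivatives up to order three are bounded multiples of products of at most three entries of $x$. The moment conditions therefore hold uniformly in $s$.

*Step 3: the population criterion.* Up to a constant, $-E\ell$ is $\Gamma(\beta,\tau)=EF((\beta-\beta^*)^\top x,\tau)$. For large $s$ it has four properties.

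(a) Its Hessian is positive definite on the closure of $\Theta$. Indeed, separating regular draws from outliers and using (16), its second derivative in a non-zero direction $(w,\omega)$ is at least

$$
\frac{c_0}2\Big(\frac{\|w\|^2}{3s}+\omega^2\Big)-cs^{-3/4}\big(\|w\||\omega|+\omega^2\big)>0 .
$$

(b) At $\phi^*$, the eigenvalues of its Hessian are bounded away from zero and infinity, because those of $Exx^\top$ are.

(c) At $\phi^*$, $\nabla^4\Gamma[u,u,v,v]>0$ for all non-zero $u,v$. This follows from (15), since regular draws have a density. Hence $-\nabla^2\Gamma$ is concave on a neighborhood of $\phi^*$, whose size may depend on $s$.

(d) The function $\Gamma(0,\cdot)$ has an interior minimum, since $\partial_\tau\Gamma(0,\tau)=F_\tau(0,\tau)+O(s^{-0.1})$ changes sign. Moreover, by symmetry among the coordinates and (16), uniformly in $\tau$,

$$
|\partial_{\beta_j}\Gamma(0,\tau)|=s^{-1/2}\big|E[F_\mu(-s^{-0.1}\iota^\top x,\tau)\,\iota^\top x]\big|\le cs^{-1/2}(s^{-1.1}+s^{-3/4})<\lambda_L/2 .
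$$

*Step 4: passage to the sample.* Averages of i.i.d. continuous functions on a compact set, with an integrable envelope, converge uniformly to their mean (Jennrich, 1969, Theorem 2). For fixed $s$, this applies to the derivatives of $\ell$ up to order four on the closure of $\Theta$. So the strict inequalities in (a)–(d) hold for $-\ell$ w.p.a.1.

Let $s=s_T\to\infty$ slowly enough that this remains true and $s_T\le\log T$. Then all of Maung's conditions hold, as does the lower limit in (A10). By (a) and (d), $\tilde\beta=0$ w.p.a.1. Every SCAD weight is then $\lambda>\lambda_L$, so $\hat\beta=0$ as well. The support is wrong, and the error is at least $s^{-0.1}\gg\sqrt{K^*/T}$. ∎
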